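# Sharp Bounds on the Asymptotic Gain from Smoothing Categorical Responses in Kernel Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

We determine how far the integrated squared error of the conditional density estimator of Racine, Li, and Zhu (2004) can be lowered by smoothing its categorical responses. The distribution is fixed and smooth, all covariates are relevant, no categorical response is conditionally uniform, and the error is untrimmed. With $p\ge1$ continuous covariates and $q$ continuous variables in all, no choice of smoothing parameters in the usual range has error asymptotically below
$$\{\gamma^{q}[2/(1+\gamma)]^{2(q-p)}\}^{1/(q+4)}$$
times the best error without such smoothing. Here $\gamma=4\kappa/(1+\kappa)^2$ if the covariate density varies by a factor $\kappa$ over a cube. It is $3/4$ for one log-concave covariate on an interval, and $(3/4)^{p/2}$ for normal covariates under a mild nondegeneracy condition. Examples show that all three bounds are sharp. With one normal covariate and purely categorical responses, the reduction is at most 2.84%.

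*Key Words*: Conditional density; Categorical responses; Efficiency bounds.

*JEL Classification Numbers*: C13, C14.

## 1. INTRODUCTION

This paper asks how much is gained by smoothing the categorical components of a multivariate response. Racine, Li, and Zhu (2004) estimate a conditional density with a bandwidth $h$ for the continuous variables and a parameter $\lambda$ for the categorical ones. They expand their cross-validation criterion as
$$D_1h^4-D_2h^2\lambda+D_3\lambda^2+D_4(nh^q)^{-1},\tag{1}$$
and study how quickly the selected parameters approach the minimizer of (1). Relative to $\lambda=0$, minimizing over $\lambda\ge0$ multiplies the minimum of (1) by
$$[1-\max(D_2,0)^2/(4D_1D_3)]^{q/(q+4)}.$$
The first-order value of categorical smoothing therefore depends on how well one bias can cancel another. Their analysis leaves the sign and size of $D_2$ open, and the Cauchy–Schwarz inequality allows any factor between zero and one.

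We show that, for categorical responses, the covariate distribution alone limits this cancellation. Under smoothness and relevance conditions we obtain sharp lower bounds for three classes of designs: densities on a cube with a given ratio of maximum to minimum, log-concave densities on an interval, and normal densities. The bounds hold for the realized error, simultaneously over a range of smoothing parameters. They thus limit cross-validation and every other selector with values in that range. We treat both a common bandwidth and a separate bandwidth for each variable, and the sharp constants differ.

Earlier work on these estimators includes Aitchison and Aitken (1976), Li and Racine (2003), and Hall, Racine, and Li (2004). The last paper characterizes the optimal parameters as minimizers of a leading term, and Li and Zhou (2005) study when such minimizers are unique. Efromovich (2011) shows that categorical variables with fixed support do not change minimax rates. Nagler (2017) finds that not smoothing them is asymptotically optimal for his jittering estimator, and Li, Simar, and Zelenyuk (2016) give numerical evidence that smoothing discrete regressors can hurt. Gains from uniformly distributed variables (Ouyang, Li, and Racine (2006)) or from growing supports (Norets and Pelenis (2018)) arise by other mechanisms. We know of no earlier bound on the gain from bias cancellation that is uniform over conditional densities.

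Our starting point is that the local constant bias operator is symmetric with respect to the *square* of the design density. This fact is familiar from diffusion maps (Coifman and Lafon (2006)). We combine it with Wielandt's form of the Kantorovich inequality (Horn and Johnson (1985, Section 7.4)), whose constant also governs the inefficiency of least squares (Bloomfield and Watson (1975)). The log-concave case uses the integrated Bochner formula (Bakry and Émery (1985)).

Section 2 states the results, and Section 3 evaluates them for particular designs. Appendix A proves the theorems from the lemmas in Appendix B.

## 2. EFFICIENCY BOUNDS FOR CONDITIONAL DISTRIBUTIONS

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $Z=(X,Y)$. The covariate $X$ has $p\ge1$ continuous and $r\ge0$ categorical components. The response $Y=(Y^c,Y^d)$ has $q-p\ge0$ continuous components and at least one categorical component. Each categorical variable takes finitely many values.

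Let $m(x)$ be the density of $X$ and $g(y|x)$ the conditional density of $Y$. Integrals include sums over categorical arguments, and $x$ ranges over the support of $X$. We number the continuous variables $s=1,\dots,q$, covariates first, and write $\partial_s$ for the corresponding derivatives.

The $s$th continuous variable is smoothed with $h_s^{-1}w(\cdot/h_s)$. A categorical response with $c_t$ values is smoothed with the Aitchison–Aitken kernel, which equals $1-\lambda_t$ for a match and $\lambda_t/(c_t-1)$ otherwise. A categorical covariate with $c_t'$ values is treated in the same way, with parameter $\mu_t$. With product kernels $K_X,K_Y$ and $\theta=(h,\mu,\lambda)$, the estimator is
$$\hat g_\theta(y|x)=\frac{\sum_iK_X(X_i,x)K_Y(Y_i,y)}{\sum_iK_X(X_i,x)},$$
where $0/0=0$. We use the loss of Racine et al. (2004),
$$I_n(\theta)=\|\hat g_\theta-g\|^2,\qquad\|\phi\|^2=\int\phi(z)^2m(x)\,dz.\tag{2}$$
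The inner product is $\langle\cdot,\cdot\rangle$. For functions of $x$ alone the same symbols refer to $L^2(m\,dx)$. The norm of $L^2(dy)$ is written $|\cdot|_2$.

Put $H=h_1\cdots h_q$ and $H_x=h_1\cdots h_p$. Let $v(x)=1$ if $q>p$, and $v(x)=1-\sum_yg(y|x)^2$ if $q=p$. We impose three conditions.

**(A1)** (i) The design is of one of two kinds. In a *cube design*, the continuous covariates range over $[0,1]^p$, and $m$ is positive and twice continuously differentiable there in every categorical cell. In a *normal design*, $r=0$ and $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular.

(ii) $g$ is bounded and three times continuously differentiable in its continuous arguments. Each partial derivative of order at most three is a bounded continuous function of $x$ with values in $L^2(dy)$.

(iii) In a normal design, $\liminf_{t\to\infty}t^{1-p}\int_{|x|\le t}v(x)\,dx>0$.

**(A2)** (i) $w$ is a symmetric Lipschitz density with $w(t)\le Ce^{-c|t|}$ for some $c,C>0$.

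(ii) For a fixed $0<\delta<1/(2q+6)$, $\theta$ ranges over the set $\Theta_n$ on which
$$0<h_s\le n^{-\delta},\quad nH\ge n^\delta,\quad 0\le\mu_t\le n^{-\delta},\quad 0\le\lambda_t\le(c_t-1)/c_t.$$

**(A3)** $g$ depends on every covariate, and no categorical response is uniformly distributed given $X$ and the other responses.

Condition (A1)(iii) is automatic if $q>p$, follows from (A3) if $p=1$, and holds for binary logit and probit models. The second part of (A3) corresponds to condition (A3) of Racine et al. (2004). It excludes a response that can be smoothed completely without bias.

We now describe the leading term of $I_n$. Smoothing the categorical responses multiplies the estimate, as a vector indexed by $y^d$, by the symmetric stochastic matrix
$$S=\prod_t(I-\tau_tQ_t),\qquad\tau_t=c_t\lambda_t/(c_t-1).$$
Here $Q_t$ is the orthogonal projection that subtracts the average over the $t$th categorical response.

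For a cube design, let $J$ be the set of $s\le p$ such that $\partial_sg$ is not identically zero on the faces $x_s\in\{0,1\}$. For a normal design let $J=\emptyset$. Put $\alpha_s=\frac12h_s^2\int t^2w(t)\,dt$, and define
$$A_su=m^{-2}\partial_s(m^2\partial_su),\qquad\Lambda_tu(x)=\frac1{c_t'-1}\sum_{x'}\frac{m(x')}{m(x)}[u(x')-u(x)],$$
where $x'$ differs from $x$ in the $t$th categorical covariate only. Set
$$A=\sum_{s\le p,\ s\notin J}\alpha_sA_s+\sum_t\mu_t\Lambda_t,\qquad B=\sum_{s>p}\alpha_s\partial_s^2,\qquad b(\theta)=Ag+Bg-(I-S)g.\tag{3}$$
Appendix B shows that infima of $I_n$ are asymptotically equivalent to those of
$$M_n(\theta)=\sum_{s\in J}\beta_sh_s^3+\|b(\theta)\|^2+\frac{V(nH_x)}{nH},\qquad V(N)=\Big(\int w^2\Big)^q\int_{\{Nm\ge1\}}v\,dx,\tag{4}$$
with constants $\beta_s>0$. The cubic terms are the classical boundary effect (Gasser and Müller (1979)), which (1) omits. For a cube design $V(N)$ is constant for large $N$.

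The quantity of interest is
$$R_n=\frac{\inf_{\theta\in\Theta_n}I_n(\theta)}{\inf_{\theta\in\Theta_n,\ \lambda=0}I_n(\theta)}\le1.$$
Let $R_n^c$ be the same ratio with $h_1=\dots=h_q$ imposed in both infima. For $0<\gamma\le1$ define
$$\rho(\gamma)=\Big[\gamma^q\Big(\frac2{1+\gamma}\Big)^{2(q-p)}\Big]^{1/(q+4)},\qquad\rho_c(\gamma)=\gamma^{q/(q+4)}.\tag{5}$$

**THEOREM 1.** *Under (A1) to (A3),*
$$R_n\ge\rho(\gamma)-o_p(1)\quad\text{and}\quad R_n^c\ge\rho_c(\gamma)-o_p(1)$$
*in each of the following cases:*

*(i) a cube design, with $\gamma=4\kappa/(1+\kappa)^2$ and $\kappa=\max m/\min m$;*

*(ii) a log-concave cube design with $r=0$ and $p\le3$, with $\gamma=1-p/4$;*

*(iii) a normal design, with $\gamma=(3/4)^{p/2}$;*

*(iv) a cube design with $r=0$ and $J=\{1,\dots,p\}$, with $\gamma=1$.*

The next theorem supplies the matching examples. Define
$$\gamma_m=\Big(\int m^2\Big)^2\Big/\int m^3.$$
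By the Cauchy–Schwarz inequality, $\gamma_m<1$ unless $m$ is uniform.

**THEOREM 2.** *Assume (A2). Let $r=0$, $1\le p\le q$ and $\varepsilon>0$, and let $m$ be a nonuniform cube design or the standard normal density.*

*(a) There is a positive, infinitely differentiable $g$ with one binary response, satisfying (A1) and (A3), for which $R_n^c$ converges in probability to a limit below $\rho_c(\gamma_m)+\varepsilon$.*

*(b) If $m$ is invariant under permutations of the coordinates, there is such a $g$ for which $R_n$ converges in probability to a limit below $\rho(\gamma_m)+\varepsilon$.*

*Consequently, both bounds in Theorem 1 are best possible in case (i) for all $\kappa,p,q$, in case (ii) for $p=1$ and all $q$, and in case (iii) for all $p,q$.*

In particular, with a common bandwidth and $r=0$, the uniform density is the only cube design for which smoothing categorical responses never gives a first-order gain.

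**Other Kernels for the Categorical Responses**

Write $|I-S|$ for the operator norm. The proof of Theorem 1 uses only that $S$ is symmetric and stochastic and that, for some $c>0$ independent of $S$,
$$\int g\,[(I-S)g]\,m^2\,dz\ge c\,|I-S|.\tag{6}$$
For the Aitchison–Aitken kernel, (6) follows from $I-S\ge\tau_tQ_t$, $|I-S|\le\sum_t\tau_t$ and (A3), which gives $Q_tg\ne0$.

For an arbitrary symmetric stochastic $S$, the left side of (6) equals $\frac12\sum_{j,k}S_{jk}\int(g_j-g_k)^2m^2$, where $g_j=g(y^c,j|x)$. Thus (6) holds for all such matrices if the $g_j$ are pairwise distinct. In that case Theorem 1 remains true when the numerators of $R_n$ and $R_n^c$ are minimized over *all* symmetric stochastic kernels, ordered or unordered.

## 3. EXAMPLES

Table 1 evaluates (5). Each entry is the supremum of the asymptotic percentage reduction in error over the indicated class.

**TABLE 1.** Largest percentage gain, $100[1-\rho(\gamma)]$.

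| Design | $(p,q)=(1,1)$ | $(1,3)$ | $(2,2)$ | $(5,5)$ |
|---|---|---|---|---|
| Uniform | 0 | 0 | 0 | 0 |
| $\kappa=2$ | 2.33 | 1.77 | 3.85 | 6.33 |
| $\kappa=10$ | 19.86 | 21.46 | 30.86 | 45.93 |
| Log-concave on an interval | 5.59 | 4.59 | – | – |
| Normal | 2.84 | 2.18 | 9.14 | 32.94 |

All three simulation designs of Racine et al. (2004) have uniform covariates. After rescaling the square, case (i) shows that smoothing the response has no first-order value in any of them. Case (iv) gives the same conclusion for every cube design with $r=0$, unless some normal derivative of $g$ vanishes on a pair of opposite faces.

Normal designs have no boundary, and there the smallest attainable ratio decreases exponentially in $p$. Large gains are therefore possible with many covariates. The examples that produce them depend weakly on $x$ and have nearly balanced categories.

The absence of trimming matters. Let $X$ be uniform on $[0,1]$ and $g(y|x)=(1+ye^x/3)/2$ for $y=\pm1$. Then $\partial_1^2g=Q_1g$, so the two interior bias terms cancel exactly when $2\lambda_1=\alpha_1$. A loss that discards the boundary rewards this cancellation, whereas (2) is dominated by the boundary bias.

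## 4. CONCLUSION

Under (A1) to (A3), the first-order benefit of smoothing categorical responses is bounded in terms of the design alone. We have found the exact bound for three classes of designs. The results concern a fixed distribution with a fixed number of categories, and do not limit gains in small samples or sparse tables.

We have not determined the sharp constant for log-concave designs with $p\ge2$. Theorem 1 gives $\gamma=1-p/4$ for $p\le3$. Products of truncated exponential densities in Theorem 2 show that no value above $(3/4)^p$ is possible.

## APPENDIX A

Throughout, $\ell=\log n$, and $c,C$ are positive constants that do not depend on $n$ or $\theta$.

**Proof of Theorem 1.** By Lemma 4 we may replace $I_n$ by $M_n$. Take $\theta\in\Theta_n$ with $M_n(\theta)\sim\inf M_n$. The choice $h_s=n^{-1/(q+3)}$, $\mu=0$, $\lambda=0$ shows that $M_n(\theta)\le C\ell^{p/2}n^{-3/(q+3)}$. By (B.4) and (B.6), each of $h_s^4$, $\mu_t^2$ and $(nH)^{-1}$ is at most $CM_n(\theta)$. Hence, for large $n$, multiplying the $h_s$ and $\mu_t$ by fixed positive constants keeps them in the range (A2).

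Write $\rho=\rho(\gamma)$ and $k=2/(1+\gamma)$. Define $\theta'$ by $\lambda'=0$ and
$$\mu'=(\gamma/\rho)^{1/2}\mu,\qquad h_s'=(\gamma/\rho)^{1/4}h_s\ \ (s\le p),\qquad h_s'=(\gamma k^2/\rho)^{1/4}h_s\ \ (s>p).$$
We compare the three terms of (4). By Lemma 2,
$$\|b(\theta')\|^2=(\gamma/\rho)\|Ag+kBg\|^2\le\|b(\theta)\|^2/\rho.$$
Since $\gamma k^2\le1$, we have $\rho\le1$, so the boundary terms are multiplied by $(\gamma/\rho)^{3/4}\le1/\rho$. Finally, (5) gives $H'=\rho H$, and $V(nH_x')\sim V(nH_x)$ by (B.7).

Therefore $M_n(\theta')\le(1+o(1))M_n(\theta)/\rho$, which is the first bound. For a common bandwidth, repeat the argument with $k=1$ and $\rho=\rho_c(\gamma)$. ∎

**Proof of Theorem 2.**

*Step 1: the limiting ratio.* Suppose that $r=0$, $J=\emptyset$, and the only categorical response is $y^d\in\{-1,1\}$. Put $b_0=-Q_1g$, $b_s=A_sg$ for $1\le s\le p$, and $b_s=\partial_s^2g$ for $s>p$. Define
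$$\Gamma=\inf\Big\{\Big\|\sum_{s=0}^qa_sb_s\Big\|^2:\ a_s\ge0,\ a_1\cdots a_q=1\Big\},$$
and let $\Gamma_0$ be the infimum with $a_0=0$. Both are positive and attained, by (B.4) and homogeneity.

Near-minimizers of $M_n$, with or without the constraint $\lambda=0$, satisfy $M_n\le\ell^Cn^{-4/(q+4)}$. This bounds every $h_s$ above and $H$ below, so $h_s=n^{-1/(q+4)}\ell^{O(1)}$. By (B.7) we may replace $V(nH_x)$ by $V(n^{1-p/(q+4)})$. Minimizing first at fixed $H$ and then over $H$, and applying Lemma 4, gives
$$R_n\to(\Gamma/\Gamma_0)^{q/(q+4)}\quad\text{in probability}.\tag{A.1}$$
The same holds for $R_n^c$ if $a_1=\dots=a_q=1$ is imposed in both infima.

*Step 2: dependence on the covariates.* Let $A_*=\sum_{s\le p}A_s$ and $\sigma=1-m\int m^2/\int m^3$. Then
$$\int\sigma m^2=0,\qquad\langle\sigma,1\rangle=\|\sigma\|^2=1-\gamma_m.$$
We claim that $\sigma$ is an $L^2(m)$ limit of functions $A_*u$, where $u$ is smooth and bounded with bounded derivatives. For a cube design we also require $\partial_su=0$ on the faces $x_s\in\{0,1\}$.

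For a cube design, extend $m$ and $\sigma$ to functions that are even and 2-periodic in each coordinate. Since $\int\sigma m^2=0$, the equation $\operatorname{div}(m^2\nabla u)=m^2\sigma$ has a unique periodic weak solution with mean zero. A weak solution of a uniformly elliptic equation with Lipschitz coefficients and $L^2$ right side is locally in the Sobolev space $W^{2,2}$ (Gilbarg and Trudinger (2001, Theorem 8.8)). By uniqueness the solution is even in each coordinate. Its Fourier partial sums over cubes of frequencies are thus cosine polynomials converging in $W^{2,2}$, which proves the claim.

For the standard normal design, take the radial solution given by
$$u'(t)=t^{1-p}m(t)^{-2}\int_0^t\sigma(s)m(s)^2s^{p-1}\,ds.$$
It is smooth on $\mathbb R^p$, and $u'(t)=O(1/t)$ because the integral over $(0,\infty)$ vanishes. Replace $u'(t)$ by $\chi(t/T)u'(t)$, where $\chi$ is smooth, compactly supported and equal to one near zero. Applying $A_*$ then gives $\chi(t/T)\sigma+T^{-1}\chi'(t/T)u'$, which tends to $\sigma$ as $T\to\infty$.

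After normalizing, we obtain $u$ and a number $\gamma\in(0,1)$, arbitrarily close to $\gamma_m$, such that
$$A_*u=\sqrt{1-\gamma}+\sqrt\gamma\,u_0,\qquad\|u_0\|=1,\quad\langle u_0,1\rangle=0.\tag{A.2}$$
If $m$ is permutation invariant, so is $u$. Adding a small multiple of $\sum_s\cos\pi x_s$ before normalizing ensures that $u$ depends on every coordinate.

*Step 3: part (a).* Let $\varphi(y^c)$ be a product of standard logistic densities, and let $\varphi_T$ be its rescaling by a factor $T$. Both equal one if $q=p$. For small $\epsilon>0$ take
$$g(y|x)=\tfrac12\varphi_T(y^c)\{1+[\epsilon+\epsilon^2u(x)]y^d\}.$$
This satisfies (A1) and (A3), and $J=\emptyset$. As $T\to\infty$, $|\Delta\varphi_T|_2/|\varphi_T|_2\to0$. So the common-bandwidth ratio $\Gamma/\Gamma_0$ tends to $\min_{a\ge0}\|A_*u-a(1+\epsilon u)\|^2$. By (A.2) this tends to $\gamma$ as $\epsilon\to0$, and (A.1) proves (a).

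*Step 4: part (b).* Suppose first that $q>p$. The functions
$$e_1=\Delta\varphi/|\Delta\varphi|_2,\qquad e_2=-y^d\varphi/|\varphi|_2$$
are orthonormal in $L^2(dy)$, integrate to zero, and are bounded in absolute value by $C\varphi$. Put
$$\vartheta=\frac{q-p}q,\quad\omega=\frac{1-\gamma}{1+\gamma},\quad t_1=\Big[\frac{\vartheta}{(1+\omega)(1-\vartheta+\vartheta\omega)}\Big]^{1/2},\quad\zeta=\omega t_1.$$
Then $\zeta^2\le\omega/(1+\omega)=(1-\gamma)/2$. Define
$$\psi=-\frac{\zeta e_1+\sqrt{1-\gamma-\zeta^2}\,e_2}{\sqrt{1-\gamma}},\qquad g(y|x)=\tfrac12\varphi(y^c)(1+\epsilon y^d)+\epsilon^2u(x)\psi(y).$$
For small $\epsilon>0$ this is a positive conditional density satisfying (A1) and (A3), with $J=\emptyset$.

The ratio $\Gamma/\Gamma_0$ is unchanged when each $b_s$ is multiplied by its own positive constant. After such rescaling, the $b_s$ converge as $\epsilon\to0$ to
$$b_0^*=e_2,\qquad b_s^*=\psi A_su\ \ (1\le s\le p),\qquad b_s^*=\partial_s^2\varphi/|\Delta\varphi|_2\ \ (s>p).$$
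Let $\Gamma^*$ and $\Gamma_0^*$ be the corresponding infima. By (A.2),
$$\|\psi A_*u+te_1\|^2=1-2\zeta t+t^2,\qquad\min_{a\ge0}\|\psi A_*u+te_1+ae_2\|^2=\gamma+(t-\zeta)^2.\tag{A.3}$$

Average over permutations of the covariates and of the continuous responses. Convexity of the norm gives
$$\Big\|\sum_{s\ge1}a_sb_s^*\Big\|\ge\|\bar a\,\psi A_*u+\bar a'e_1\|,$$
where $\bar a$ and $\bar a'$ are the means of the $a_s$ in the two blocks. Since $\zeta<1$, the right side is at least $c\sum_{s\ge1}a_s$. It follows that $\Gamma_0\to\Gamma_0^*$. Also $\limsup\Gamma\le\Gamma^*$, because $\Gamma$ is an infimum of continuous functions of the $b_s$.

The constraint $a_1\cdots a_q=1$ implies $\bar a\ge t^{-\vartheta}$ for $t=\bar a'/\bar a$. Hence
$$\Gamma_0^*=\min_{t>0}t^{-2\vartheta}(1-2\zeta t+t^2).$$
The minimizer is the unique positive root of $t(t-\zeta)=\vartheta(1-2\zeta t+t^2)$. By the choice of $t_1$, this root is $(1+\omega)t_1$, and there $1-2\zeta t+t^2=1+(1-\omega^2)t_1^2$. On the other hand, (A.3) at $t=t_1$ gives
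$$\Gamma^*\le t_1^{-2\vartheta}[\gamma+(1-\omega)^2t_1^2]=\gamma\,t_1^{-2\vartheta}[1+(1-\omega^2)t_1^2].$$
Thus $\Gamma^*/\Gamma_0^*\le\gamma(1+\omega)^{2\vartheta}$. Since $1+\omega=2/(1+\gamma)$, (A.1) proves (b).

If $q=p$, take $\varphi=1$ and $\zeta=0$, and omit $e_1$. The same argument gives $\Gamma_0^*=1$ and $\Gamma^*\le\gamma$.

*Step 5: extremal designs.* In case (i) there is nothing to prove if $\kappa=1$. Otherwise let $m$ be proportional to $\kappa$ on a subcube $[0,t]^p$ of volume $1/(1+\kappa^2)$, and to one elsewhere. Then $\gamma_m=4\kappa/(1+\kappa)^2$. Smooth permutation invariant approximations with the same ratio $\kappa$ approach this value.

In case (ii) with $p=1$, take $m\propto e^{-Tx}$ on $[0,1]$, for which $\gamma_m\to3/4$ as $T\to\infty$. In case (iii), the standard normal density has $\gamma_m=(3/4)^{p/2}$. ∎

## APPENDIX B

**LEMMA 1.** *Let $u(x)$ have bounded continuous derivatives of orders zero to three. For a cube design, suppose that $\partial_su=0$ on the faces $x_s\in\{0,1\}$ for each $s\le p$ outside $J$. In each case of Theorem 1, and for all nonnegative $\alpha_s,\mu_t$,*
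$$\langle Au,u\rangle\le\sqrt{1-\gamma}\,\|Au\|\,\|u\|.\tag{B.1}$$

Proof: (i) Integration by parts and symmetry give
$$\begin{aligned}-\int u(A_su)m^2&=\int(\partial_su)^2m^2\qquad(s\notin J),\\-\int u(\Lambda_tu)m^2&=\frac1{2(c_t'-1)}\int\sum_{x'}m(x)m(x')[u(x')-u(x)]^2\,dx.\end{aligned}\tag{B.2}$$
So $\int u(Au)m^2\le0$. With $m_*=(\max m+\min m)/2$,
$$\langle Au,u\rangle\le\int u(Au)(1-m/m_*)\,m\le\frac{\kappa-1}{\kappa+1}\|Au\|\,\|u\|,$$
which is (B.1).

(ii) Let $L_s=m^{-1}\partial_s(m\,\partial_s)$, $L=\sum\alpha_sL_s$ and $D=\sum\alpha_s\partial_s^2$, with sums over $s\le p$, $s\notin J$. Then $A=2L-D$ and $\langle Lu,u\rangle\le0$. Two integrations by parts yield
$$\langle L_su,L_tu\rangle=-\langle\partial_su,\partial_sL_tu\rangle=\|\partial_s\partial_tu\|^2-\langle\partial_su,(\partial_s\partial_t\log m)\,\partial_tu\rangle.$$
The second boundary term contains $\partial_su\,\partial_s\partial_tu$ on the faces $x_t\in\{0,1\}$. Its first factor vanishes if $s=t$, and its second if $s\ne t$. By log-concavity,
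$$\|Lu\|^2\ge\sum_s\alpha_s^2\|\partial_s^2u\|^2\ge\|Du\|^2/p.$$

Hence $\|Au-2Lu\|\le\sqrt{p/4}\,\|2Lu\|$. If $Lu=0$, then $Au=0$. Otherwise the angle between $Au$ and $Lu$ is at most $\arcsin\sqrt{p/4}$, while the angle between $Lu$ and $u$ is at least $\pi/2$. The cosine of the angle between $Au$ and $u$ is therefore at most $\sqrt{p/4}$.

(iii) Here $A$ generates an Ornstein–Uhlenbeck semigroup $P_t\phi(x)=E\phi(F_tx+W_t)$, where $F_t$ is a matrix and $W_t$ is centered normal. The semigroup $\tilde P_t\phi(x)=E\phi(F_tx+\sqrt2W_t)$ has the same drift and twice the diffusion matrix. Its generator is $2L$, so it preserves $m$.

The density of the law of $W_t$ with respect to that of $\sqrt2W_t$ has second moment $(4/3)^{j/2}$ under the latter, where $j\le p$ is the rank of the covariance. By Cauchy–Schwarz, $(P_t\phi)^2\le\gamma^{-1}\tilde P_t(\phi^2)$. Integrating against $m$ gives $\|P_t\phi\|^2\le\gamma^{-1}\|\phi\|^2$.

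Dynkin's formula gives $u=\int_0^\infty e^{-t}P_t(u-Au)\,dt$, so $\gamma\|u\|^2\le\|u-Au\|^2$. The same holds with $aA$ in place of $A$, for every $a\ge0$. Minimizing over $a$ gives (B.1).

(iv) In this case $A=0$. ∎

**LEMMA 2.** *In each case of Theorem 1, $\|b(\theta)\|^2\ge\gamma\|Ag+kBg\|^2$ both for $k=1$ and for $k=2/(1+\gamma)$.*

Proof: Take $u$ as in Lemma 1 with $\|u\|=1$, and write $Au=au+u_\perp$ with $u_\perp$ orthogonal to $u$. For $t_1,t_2\ge0$,
$$\|Au-t_1u-t_2u\|^2\ge\gamma\|Au-t_1u\|^2.$$
This is immediate if $a\le t_1$. If $a>t_1$, then (B.1) gives $\|u_\perp\|^2\ge\gamma(a^2+\|u_\perp\|^2)$, which implies it.

Now let $T_1,T_2$ be nonnegative linear combinations of $-B$ and $I-S$. After a Fourier transform in $y^c$ and an orthogonal change of basis in $y^d$, both act by multiplication by nonnegative functions. Round these functions down to multiples of $\epsilon$. The rounded operators have a common orthonormal eigenbasis $(\phi_j)$ of $L^2(dy)$, which can be taken real.

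Each $u_j(x)=\int g(y|x)\phi_j(y)\,dy$ satisfies the conditions of Lemma 1. Apply the preceding inequality to each $u_j$, sum over $j$, and let $\epsilon\to0$. We obtain
$$\|Ag-T_1g-T_2g\|^2\ge\gamma\|Ag-T_1g\|^2.\tag{B.3}$$
Taking $T_1=-B$ and $T_2=I-S$ proves the case $k=1$.

For the other case put $\omega=(1-\gamma)/(1+\gamma)$, so that $\gamma k=1-\omega$ and $\gamma k^2=1-\omega^2$. With $\phi=-(I-S)g$, expanding the squares gives
$$\|Ag+Bg+\phi\|^2-\gamma\|Ag+kBg\|^2=\big\{\|Ag+\omega Bg+\phi\|^2-\gamma\|Ag\|^2\big\}+2(1-\omega)\langle Bg,\phi\rangle.$$
The term in braces is nonnegative by (B.3) with $T_1=0$ and $T_2=-\omega B+I-S$. The last term is nonnegative because $-B$ and $I-S$ are simultaneously nonnegative multipliers. ∎

For the remaining lemmas, let $\hat m=n^{-1}\sum_iK_X$ and $\hat f=n^{-1}\sum_iK_XK_Y$, with $K_Y$ taken at $\lambda=0$. Put
$$\hat g_0=\hat f/\hat m,\qquad\bar m=E\hat m,\qquad\bar g=E\hat f/\bar m,\qquad e(\theta)=\bar g-g-(I-S)g.$$
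Note that $\hat g_\theta=S\hat g_0$, and that every $h_s\ge1/n$ on $\Theta_n$.

**LEMMA 3.** *Uniformly on $\Theta_n$,*
$$\|b(\theta)\|\ge c\Big(\sum_{s\notin J}h_s^2+\sum_t\mu_t+|I-S|\Big),\tag{B.4}$$
$$\|e(\theta)\|^2=(1+o(1))\Big(\sum_{s\in J}\beta_sh_s^3+\|b(\theta)\|^2\Big).\tag{B.5}$$
*For a normal design, $\|e(\theta)-b(\theta)\|=o(\|b(\theta)\|)$.*

Proof: By (B.2), integration by parts in $y^c$, (A3) and (6), the quantity $-\int b\,g\,m^2\,dz$ is at least a constant times the right side of (B.4). It is also at most $\|b\|\,\|gm\|$. This proves (B.4).

Put $\eta=|h|^2+|\mu|$. For a cube design, call $x$ interior if it is at distance at least $|h|\ell^2$ from the boundary. For a normal design, call it interior if $|x|\le\ell$. Taylor's formula in $L^2(dy)$ and the exponential tails of $w$ give, uniformly at interior points, $\bar m=(1+o(1))m$ and
$$\bar g-g=\sum_{s\le p}\alpha_sA_sg+\sum_t\mu_t\Lambda_tg+Bg+o(\eta).$$
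For a normal design the other points have probability $O(e^{-c\ell^2})$. There $|\bar g-g|_2\le C$ and $|A_sg|_2\le C(1+|x|)$. Together with (B.4), this proves the assertions for that design.

For a cube design, let $\nu_s(x)$ be the mean of $w$ conditioned on $\{t:0\le x_s+h_st\le1\}$. At every point, $\bar m\asymp m$, and a first-order expansion gives
$$\bar g-g=\sum_{s\le p}h_s\nu_s\partial_sg+O(\eta).$$
The noninterior points have measure $o(1)$, and $|\nu_s|\le C\exp\{-c\min(x_s,1-x_s)/h_s\}$. Hence, in the norm $\|\cdot\|$,
$$e=b+\sum_{s\le p}h_s\nu_s\partial_sg+\sum_{s\in J}\alpha_sA_sg+o(\eta).$$

If $s\notin J$, then $|\partial_sg|_2\le C\min(x_s,1-x_s)$, so $\|h_s\nu_s\partial_sg\|=O(h_s^{5/2})$. If $s\in J$, a change of variables gives $\|h_s\nu_s\partial_sg\|^2\sim\beta_sh_s^3$, where
$$\beta_s=\int_0^\infty\bigg[\frac{\int_{-a}^\infty tw(t)\,dt}{\int_{-a}^\infty w(t)\,dt}\bigg]^2da\ \int_{x_s\in\{0,1\}}|\partial_sg|_2^2\,m>0.$$
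For such $s$ we also have $\|\alpha_sA_sg\|=o(h_s^{3/2})$.

The functions $h_s^{-1/2}\nu_s\partial_sg$, $s\in J$, have pairwise inner products $O(\sqrt{h_sh_t})$ and converge weakly to zero. Since $b(\theta)$ stays in a fixed finite-dimensional space, all cross terms are negligible. With (B.4), this gives (B.5). ∎

**LEMMA 4.** *For any nonrandom nonempty sets $\Theta_n'\subset\Theta_n$, the ratio $\inf_{\Theta_n'}I_n/\inf_{\Theta_n'}M_n$ tends to one in probability.*

Approximations of this type go back to Marron and Härdle (1986). We give a proof because our loss is untrimmed.

Proof: *Step 1: the function $V$.* Uniformly for $n^\delta\le N\le n$, and for each fixed $a>0$,
$$c\le V(N)\le C\ell^{p/2},\qquad\int_{\{Nm\le\ell^a\}}\min(Nm,1)\,dx=o(V(N)).\tag{B.6}$$
For a cube design the last domain is eventually empty. Also $\int v>0$, since otherwise $g$ would take only the values 0 and 1, contradicting continuity and (A3).

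For a normal design, use the variable $t=x'\Sigma^{-1}x/2$, with volume element $ct^{p/2-1}dt$. The level $Nm=1$ corresponds to $t=\log N+O(1)$, so the integral in (B.6) is $O(\ell^{p/2-1}\log\ell)$. Meanwhile $c\ell^{(p-1)/2}\le V(N)\le C\ell^{p/2}$ by (A1)(iii). This proves (B.6). It follows that, for $N,N'$ in this range,
$$V(N')\sim V(N)\quad\text{whenever }\ell^{-a}\le N'/N\le\ell^a.\tag{B.7}$$

*Step 2: moments of the stochastic term.* Let $N=nH_x$, let $N_0$ be the largest power of two not exceeding $N$, and put $G=\{x:N_0m(x)\ge\ell^4\}$. On $G$ we have $\bar m\asymp m$. For a cube design, $G$ is eventually the whole support. Define
$$T=\frac1n\sum_i\xi_i,\qquad\xi_i(z)=1_G(x)\frac{K_X(X_i,x)[K_Y(Y_i,y)-\bar g(y|x)]}{\bar m(x)}.$$
Then $E\xi_i=0$, and $\hat g_0-\bar g=(\bar m/\hat m)T$ on $G$ wherever $\hat m>0$.

At interior points, $EK_X^2\sim(\int w^2)^pm/H_x$, and elsewhere on $G$ this holds up to a bounded factor. If $q>p$, then $|K_Y(Y_i,\cdot)-\bar g|_2^2\sim(\int w^2)^{q-p}H_x/H$. If $q=p$, its conditional mean given $X_i$ is $v(x)+O(|X_i-x|+|h|+|\mu|)$. In both cases (B.6) gives, uniformly,
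$$E\|T\|^2\sim V(N)/(nH).$$
Moreover $\|\xi_i\|^2\le U^2:=CN/H$.

Next take $\|\phi\|\le1$ and set $\tilde\phi=1_G\phi\,m/\bar m$. Jensen's inequality, applied to each of the two terms of $\xi_i$, gives
$$E\langle\xi_i,\phi\rangle^2\le4\int\tilde\phi^2\,\bar g\,\bar m\,dz\le C,$$
because $g$ is bounded.

*Step 3: uniform approximation on $G$.* We use Talagrand's inequality in the form of Massart (2000, Theorem 4). It applies to the mean $T$ of $n$ independent centered Hilbert space variables bounded in norm by $U$, with $E\langle\xi_i,\phi\rangle^2\le\sigma^2$ for all $\|\phi\|\le1$. For $0<\epsilon<1$ and $t>0$,
$$P\Big\{\big|\|T\|-E\|T\|\big|>\epsilon E\|T\|+C\sigma\sqrt{t/n}+\frac{CUt}{\epsilon n}\Big\}\le2e^{-t}.$$
Here both $\sigma/\sqrt n$ and $U/n$ are at most $Cn^{-\delta/2}(nH)^{-1/2}$. Taking $\epsilon=1/\ell$ and integrating over $t$ shows that $(E\|T\|)^2\sim E\|T\|^2$.

Now take $t=\ell^2$, and also apply Bernstein's inequality to $\langle T,e\rangle$ and to $\hat m(x)$. For each fixed $\theta$ and $x\in G$, outside an event of probability $Ce^{-c\ell^2}$,
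$$\|T\|^2=(1+o(1))\frac{V(N)}{nH},\qquad\langle T,e\rangle=o(M_n),\qquad\frac{\hat m(x)}{\bar m(x)}=1+o(1).\tag{B.8}$$
The $o(\cdot)$ terms are bounded by nonrandom quantities, uniformly in $\theta$ and $x$.

There are $O(\ell)$ values of $N_0$. For each of them, $T$, $1_Ge$, $\hat m$ and $\bar m$ are Hölder continuous of order $1/2$ in the parameters, with constants at most $n^C$. The same is true of $\hat m$ and $\bar m$ as functions of $x$. This follows from (A2), $h_s\ge1/n$ and $\bar m\ge c/n$ on $G$. Since $M_n\ge c/n$, a union bound over a net of polynomial size extends (B.8) to all $\theta\in\Theta_n$ and $x\in G$, with probability tending to one.

We have
$$\hat g_\theta-g=(\hat g_0-\bar g)+e-(I-S)(\hat g_0-g).$$
On $G$ the last term has norm $o_p(|I-S|)$, which is $o_p(M_n^{1/2})$ by (B.4). Thus (B.5) and (B.8) give
$$\sup_{\theta\in\Theta_n}\Big|\frac{\|1_G(\hat g_\theta-g)\|^2}{M_n(\theta)}-1\Big|=o_p(1).\tag{B.9}$$
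This proves the lemma for cube designs, and the lower bound for normal designs.

*Step 4: the tails of a normal design.* It suffices to bound the loss outside $G$ along one nonrandom sequence of near-minimizers of $M_n$. Write
$$\hat g_0-\bar g=\frac{\hat f-\bar g\hat m}{\bar m}+\Big(1-\frac{\hat m}{\bar m}\Big)(\hat g_0-\bar g).$$
We always have $|\hat g_0-\bar g|_2^2\le CH_x/H$ and $EK_X^2\le C\bar m/H_x$. Consequently
$$E|\hat g_0-\bar g|_2^2\le C(H_x/H)\min\{1,1/(N\bar m)\}.$$
Since $\bar m\asymp m$ on $|x|\le\ell$, and the rest of the space has probability $O(e^{-c\ell^2})$, (B.6) yields $E\|1_{G^c}(\hat g_0-\bar g)\|^2=o(M_n)$.

Finally,
$$\hat g_\theta-g=S(\hat g_0-\bar g)+e-(I-S)(\bar g-g).$$
Here $S$ is a contraction, and the last term is $o(M_n^{1/2})$. Also $\|1_{G^c}e\|=o(\|b\|)$ by Lemma 3, because $b$ stays in a fixed finite-dimensional space and $P(X\notin G)\to0$. The loss outside $G$ is therefore $o_p(M_n)$, and (B.9) completes the proof. ∎
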